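\documentclass[12pt,letterpaper]{article}
\usepackage{amsmath,amsthm,amssymb}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{alg}{Algorithm}[section]
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cP}{\mathcal P}
\newcommand{\tO}{\tilde O}

\begin{document}

\title{Mixtures of Single-index Models with Weak Signal:\\ Sharp Thresholds for Efficient and for Consistent Estimation of the Index}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The index of a fixed mixture of single-index models can be estimated with asymptotic covariance $(nQ)^{-1}$, where $Q$ is the efficient information. We determine how far this result extends when $Q$ has order $q\to0$. For twice differentiable models, the efficient normal limit can be attained if and only if $q\gg n^{-2/5}$. Below that level the minimax error has exact order $n^{-1}q^{-7/4}$, until $q$ reaches the order $(\log n/n^2)^{2/9}$. There the error jumps from a negative power of $n$ to a constant, although $nq$ still exceeds $n^{5/9}$. Corresponding results are proved for every higher order of smoothness. The proposed estimate needs no initial value and no knowledge of the number of components or of the design density, and the components may cross, touch or merge.
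\end{abstract}

\section{Introduction}

A mixture of regressions describes a population made of unobserved groups, each with its own relation between the response and the predictors. Huang, Li and Wang (2013) let the proportions, means and variances be unknown smooth functions of one predictor. To handle $p$ predictors, Xiang and Yao (2017) introduced the \emph{mixture of single-index models} (MSIM)
\begin{equation}\label{model}
Y|_{x}\sim f(y|\alpha^Tx),\qquad f(y|z)=\sum_{j=1}^k\pi_j(z)\,\phi\{y|m_j(z),\sigma_j^2(z)\},
\end{equation}
where $\phi$ is the normal density. Their main result on the index, Theorem 2.3, is that a backfitting estimate satisfies $\sqrt n(\hat\alpha-\alpha)\to N(0,Q_1^{-1})$. It concerns one fixed model, with known $k$ and a nonsingular Fisher information for the component parameters.

Efficient estimates for general conditional single-index densities were given by Delecroix, H\"ardle and Hristache (2003) and Ma and Zhu (2013). More recently, Teng et al.\ (2026) treated class-specific indices, and Xu et al.\ (2026) measured the cost of finite smoothing. These results also hold the link fixed as $n$ grows. They do not say how large $Q_1$ must be for the normal limit to be attainable. The question matters for mixtures, because overlapping groups can leave little information about the index. Weak identification has a general theory (Andrews and Cheng, 2012; Kaji, 2021). For index models, the closest result we know is the minimax rate of Lin, Li, Huang and Liu (2021). It is stated for normal predictors and in terms of the eigenvalue used by sliced inverse regression, and it does not address the efficient information.

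In this article the information has order $q$, and the model varies on a length scale $h$. Both may depend on $n$. We prove the following.
\begin{enumerate}
\item The conclusion of Xiang and Yao's theorem can be attained whenever $nqh^3\to\infty$. This condition cannot be weakened.
\item If $n^2q^2h^5\ge C\log(e/h)$, the minimax squared error has exact order
\begin{equation}\label{rate}
\frac1{nq}+\frac1{n^2q^2h^3}.
\end{equation}
\item If $n^2q^2h^5\le c\log(e/h)$, the minimax error is bounded away from zero.
\end{enumerate}
A fixed model corresponds to $q=h=1$, and a bounded second derivative to $h=\sqrt q$. To our knowledge these thresholds and the rate (\ref{rate}) are new even when $k=1$.

Several ideas have earlier sources. The second term in (\ref{rate}) has the same origin as the extra variance caused by many weak moment conditions (Newey and Windmeijer, 2009). The efficiency threshold has the order of the second-order term found by Dalalyan, Golubev and Tsybakov (2006) for the shift of a fixed signal. Our procedure slices the response as in Li (1991), splits the sample as in Bickel (1982), removes the link by local centering as in Robinson (1988), and refines the direction iteratively as in Hristache, Juditsky and Spokoiny (2001). The lower bounds use the random-sign priors of Ingster (1993). Merging components are handled by the ideal-theoretic approach to Bernstein inequalities of Fran\c coise and Yomdin (1997); see Gassiat and van Handel (2014) for related results on location mixtures.

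Section 2 defines the model class and the estimate and states the upper bounds. Section 3 shows that they are sharp. Examples follow in Section 4 and remarks in Section 5. All proofs are in the supplemental material at the end.

\section{Mixtures of Single-index Models with Weak Signal}

\subsection{Model Definition and Signal Strength}

Let $(x_i,Y_i)$, $i=1,\ldots,n$, be independent observations from (\ref{model}), with $\|\alpha\|=1$ and $p\ge2$ fixed. Write $Z=\alpha^Tx$, and collect the proportions, means and variances in $\theta(z)$. Define
\begin{align*}
S(y,z)&=\partial_z\log f(y|z),&\iota(z)&=E(S^2|Z=z),\\
\xi&=x-E(x|Z),&Q&=E\{\iota(Z)\xi\xi^T\}.
\end{align*}
The efficient score for $\alpha$ is $\xi S$. Indeed, it is orthogonal to every function of $(Y,Z)$, and it differs from the score $xS$ by $E(x|Z)S$, which is a score for $\theta$. The matrix $Q$ is the $Q_1$ of Xiang and Yao (2017), with their $q_2$ read as the negative Hessian. Since $Q\alpha=0$, we use the Moore--Penrose inverse $Q^+$.

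Fix an integer $s\ge2$, a bound $k$ on the number of components, and constants $C_0,r_0>0$. Let $0<h\le1$ and $0<q\le h^2$.
\begin{description}
\item[(C1)] The predictor has a fixed density that is supported in the unit ball and bounded by $C_0$. The density is at least $1/C_0$ on some ball with center $x_0$ and radius $2r_0$.
\item[(C2)] On $[-2,2]$, $\theta$ is $s$ times continuously differentiable, with $\pi_j\ge1/C_0$, $|m_j|\le C_0$ and $1/C_0\le\sigma_j^2\le C_0$.
\item[(C3)] With $\cZ=[\alpha^Tx_0-r_0,\alpha^Tx_0+r_0]$, and for all $|z|\le2$,
\[
\iota(z)\le C_0q,\qquad \int_{\cZ}\iota\ge q/C_0,\qquad \int|\partial_z^sf(y|z)|\,dy\le C_0\sqrt q\,h^{1-s}.
\]
\end{description}
Let $\cP(q,h)$ be the set of pairs $(\alpha,\theta)$ that satisfy (C2) and (C3). No separation or transversality of the components is assumed. The eigenvalues of $Q$ on $\alpha^\perp$ are of exact order $q$, because for $z\in\cZ$ the density of $Z$ times ${\rm Cov}(x|Z=z)$ is bounded below on $\alpha^\perp$.

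The sign of $\alpha$ is not identified, so we use the distance $d(a,\alpha)=\min\|a\pm\alpha\|$. In limit statements the sign of $\hat\alpha$ is chosen so that $\hat\alpha^T\alpha\ge0$.

\subsection{Estimation Procedure}

The tuning parameters are a bandwidth $b$ and an integer $M\ge8$. Put $\rho=2^{-M}$ and $n_0=\lfloor n/M\rfloor$. Cut the real line into $M$ slices of equal standard normal probability, and let $U_i\in\mathbb R^M$ be the vector of slice indicators of $Y_i$. Given a direction $a$, a \emph{cell of width $w$} is a set $\{x:lw\le a^Tx<(l+1)w\}$ with $l\in\mathbb Z$.

The basic operation is a scoring step. It uses cells of width $b$, each divided into \emph{fine cells} of width $b'=b/\lceil bn^{3/5}\rceil$.

\begin{alg}\label{step}
Scoring step from a unit vector $a$, given two disjoint blocks $\cA,\cB$ of observations and a diagonal weight matrix $W_l$ for each cell $l$.
\begin{description}
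\item[Step 1:] Retain a cell if, in each block, the sum of squares of $a^Tx_i$ about its mean in that cell is at least $b^3/M$ times the block size. In a retained cell, let $d_l$ and $d_l'$ be the least squares slopes of $U_i$ on $a^Tx_i$ in $\cA$ and in $\cB$.
\item[Step 2:] For $i\in\cB$, let $R_i=(I-aa^T)(x_i-\bar x_i)$, where $\bar x_i$ is the mean of the predictors of $\cB$ in the fine cell of $x_i$.
\item[Step 3:] With sums over the retained cells $l$ and the $i\in\cB$ in cell $l$, compute
\[
T=\frac1{|\cB|}\sum_l\sum_iR_i\,U_i^TW_ld_l,\qquad \hat J=\frac1{|\cB|}\sum_l\sum_iR_iR_i^T\,d_l^TW_ld_l'.
\]
Return $a^+=(a+\hat J^+T)/\|a+\hat J^+T\|$.
\end{description}
\end{alg}

When the signal is weak, each slope $d_l$ is mostly noise. The two blocks are independent, so this noise biases neither $T$ nor $\hat J$.

\begin{alg}\label{full}
Estimate of the index. Every block below consists of fresh observations.
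\begin{description}
\item[Step 1:] Take a block of size $n_0$, in which $U_i$ has mean $\bar U$, and a minimal $\rho b$-net of the unit sphere. Let $a_0$ maximize over the net
\[
G(a)=\sum_l\Big\{N_l\|\bar U_l-\bar U\|^2-N_l^{-1}\sum_{i\in l}\|U_i-\bar U\|^2\Big\}.
\]
Here $l$ runs over the nonempty cells of width $\rho b$, with counts $N_l$ and means $\bar U_l$.
\item[Step 2:] Run Algorithm \ref{step} at $a_0$ with two blocks of size $n_0$ and $W_l=I$. Keep only $\hat\omega=nb^{5/2}{\rm tr}\,\hat J$, truncated to $[16,n]$, and set $K=\lceil\log_{16}\hat\omega\rceil$.
\item[Step 3:] For $j=1,\ldots,K$, let $a_j=a_{j-1}^+$, using two blocks of size $n_j=\lfloor2^{j-K-1}n_0\rfloor$ and $W_l=I$.
\item[Step 4:] From a block of size $n_0$, compute the mean $\hat g_l$ of $U_i$ in each cell of width $b$ along $a_K$. Let $W_l$ have entries $1/\max(\hat g_{l\nu},M^{-2})$, $\nu=1,\ldots,M$, with $W_l=I$ for an empty cell. Return $\hat\alpha=a_K^+$, where $\cA$ has size $n_0$ and $\cB$ consists of the last $n-7n_0$ observations.
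\end{description}
\end{alg}

\subsection{Asymptotic Properties}

From now on $c$ and $C$ are positive constants that depend only on $p,k,s,C_0,r_0$. The quantities $\alpha,\theta,q,h$ may change with $n$. The first theorem extends Theorem 2.3 of Xiang and Yao (2017).

\begin{thm}\label{thm:eff}
Assume (C1)--(C3). Suppose that $M\to\infty$, $b\le\rho h$ and $nq(\rho b)^3\ge1$. Then
\[
\hat\alpha-\alpha=Q^+\frac1n\sum_{i=1}^n\xi_iS(Y_i,Z_i)+o_p\{(nq)^{-1/2}\},
\]
and the matrix $\hat J$ of Step 4 equals $Q+o_p(q)$. In particular, if $\alpha\to\alpha_\infty$, then
\begin{equation}\label{limit}
\sqrt n\,Q^{1/2}(\hat\alpha-\alpha)\overset{D}{\to}N(0,I-\alpha_\infty\alpha_\infty^T).
\end{equation}
Such $b$ and $M$ exist whenever $nqh^3\to\infty$.
\end{thm}

It follows that $n(\hat\alpha-\alpha)^T\hat J(\hat\alpha-\alpha)$ is asymptotically $\chi^2_{p-1}$, which gives confidence regions. The next theorem also covers weaker signals.

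\begin{thm}\label{thm:rate}
Assume (C1)--(C3). Suppose that $M\ge C$ and
\begin{equation}\label{tune}
b\le\rho h,\qquad n(\rho b)^3\ge1,\qquad nq(\rho b)^{5/2}\ge\sqrt{\log\{1/(\rho b)\}}.
\end{equation}
Let $r_n^2=(nq)^{-1}+(n^2q^2b^3)^{-1}$. Then, for all $t>0$,
\[
P\{d(\hat\alpha,\alpha)>CM^Ct\,r_n\}\le t^{-2}+CM^C\rho^{7/8}.
\]
\end{thm}

\section{Limits to the Estimation of the Index}

In this section $C_0$ is taken large enough in terms of $r_0$ and $s$. For a design that satisfies (C1), define the minimax error
\[
\mathcal R_n(q,h)=\inf\Big\{t:\ \inf_{\tilde\alpha}\sup_{\cP(q,h)}P\{d(\tilde\alpha,\alpha)>t\}\le\tfrac14\Big\},
\]
where $\tilde\alpha$ ranges over all estimates, including those that know the design density.

\begin{thm}\label{thm:minimax}
Assume (C1), and let $\Omega=n^2q^2h^5/\log(e/h)$.
\begin{enumerate}
\item If $\Omega\ge C$, then $\mathcal R_n(q,h)^2$ lies between two constant multiples of (\ref{rate}).
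\item If $\Omega\le c$, then $\mathcal R_n(q,h)\ge c$.
\end{enumerate}
\end{thm}

By this theorem the rate $(nq)^{-1/2}$ is lost when $nqh^3\to0$. The efficient variance is lost already when $nqh^3$ stays bounded.

\begin{thm}\label{thm:nec}
Assume (C1) with a spherically symmetric design, and let $nq\to\infty$. There is an estimate that satisfies (\ref{limit}) along every sequence in $\cP(q,h)$ with convergent $\alpha$ if and only if $nqh^3\to\infty$.
\end{thm}

For $h=q^{1/(2s-2)}$, the last part of (C3) says that the $s$th derivative of the model is bounded. Substituting this value gives the following.

\begin{cor}\label{cor}
Let $h=q^{1/(2s-2)}$, and put
\[
q_{\rm eff}=n^{-(2s-2)/(2s+1)},\qquad q_{\rm con}=(\log n/n^2)^{(2s-2)/(4s+1)}.
\]
For large $n$,
\[
\mathcal R_n\asymp\begin{cases}(nq)^{-1/2},&q\ge q_{\rm eff},\\ n^{-1}q^{-(4s-1)/(4s-4)},&Cq_{\rm con}\le q\le q_{\rm eff},\\ 1,&q\le cq_{\rm con}.\end{cases}
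\]
The limit (\ref{limit}) is attainable if $q/q_{\rm eff}\to\infty$. In the setting of Theorem \ref{thm:nec}, it is attainable only then.
\end{cor}

At $q=Cq_{\rm con}$ the error is $o(n^{-2/(4s+1)})$. Thus a change of $q$ by a constant factor moves the problem from inconsistency to a polynomial rate.

The lower bounds are proved with one standard normal component. Those in Theorem \ref{thm:minimax} also hold when the error law is any fixed normal mixture with variances at least one and $C_0$ is large, since such data arise by adding independent noise to the response.

\section{Examples}

\emph{Example 1: a fixed model.} Let $\theta$ be fixed, satisfy (C2) with $s=2$, and have $\iota\not\equiv0$ on $\cZ$. It belongs to $\cP(1,1)$ for large $C_0$. If $b\to0$, $nb^3\to\infty$, and $M\to\infty$ slowly enough that $\rho\ge b$ and $n(\rho b)^3\ge1$, then
\[
\sqrt n(\hat\alpha-\alpha)\overset{D}{\to}N(0,Q^+).
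\]
This is the limit of Xiang and Yao (2017). Here it holds without knowledge of $k$, a nonsingular component information, an initial estimate or undersmoothing.

\medskip
\emph{Example 2: one tuning for the efficient range.} In the setting of Corollary \ref{cor}, let $A_n\to\infty$ arbitrarily slowly. Take $b=n^{-1/(2s+1)}$ and $M=\lfloor(2s)^{-1}\log_2A_n\rfloor$. The conditions of Theorem \ref{thm:eff} then hold for every $q$ between $A_nq_{\rm eff}$ and $1$.

\medskip
\emph{Example 3: merging components.} Let $\pi(z)$ be smooth, bounded away from $0$ and $1$, and not constant on $\cZ$. Take two components with proportions $\pi$ and $1-\pi$, common variance $1-\epsilon^2$, and means $\epsilon\sqrt{(1-\pi)/\pi}$ and $-\epsilon\sqrt{\pi/(1-\pi)}$. Then $Y$ has conditional mean $0$ and variance $1$ for every $x$. Put $\kappa=(1-2\pi)/\sqrt{\pi(1-\pi)}$. As $\epsilon\to0$, the leading term of $f(y|z)-\phi(y|0,1)$ is
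\[
\epsilon^3\kappa(z)(y^3-3y)\phi(y|0,1)/6,
\]
and the expansion can be differentiated in $z$. Hence $\iota=\epsilon^6\kappa'^2/6+O(\epsilon^7)$, and the model belongs to $\cP(\epsilon^6,1)$. The index can be estimated efficiently as soon as $n\epsilon^6\to\infty$, although the component information becomes singular.

\section{Discussion}

We have found the range of signal strengths over which the efficient normal limit for the index is attainable, and the minimax rate outside that range. The results concern Algorithm \ref{full}; we make no claim about the backfitting estimate, and we have not studied finite-sample behavior. The dimension is fixed. Condition (C1) bounds the design density where Xiang and Yao (2017) assume smoothness of the density of $Z$, and (C3) excludes signals concentrated on a vanishing part of the range of $Z$. Below the efficiency threshold, the optimal bandwidth depends on $h$. A data-driven choice in that range remains open, as does the exact constant at which consistency is lost.

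\appendix
\section{Supplemental Material: Proofs}

We write $u\lesssim v$ or $u=\tO(v)$ if $\|u\|\le CM^Cv$. Any positive power of $\rho=2^{-M}$ outweighs such a factor when $M$ is large. In the proofs of the upper bounds we assume (\ref{tune}) and $M\ge C$. Then $\rho b\ge n^{-1/3}$ and $\rho\ge n^{-1/6}$, so $n$ is large and $M\le\log n$. Put $g(z)=E(U|Z=z)$ and $\varepsilon_i=U_i-g(Z_i)$.

\subsection{Scores of Normal Mixtures}

The first lemma shows that slicing loses a small \emph{fraction} of the information, however small the information is and however close the components are. For $y$ in slice $\nu$, let $\psi(y,z)=g_\nu'(z)/\max\{g_\nu(z),M^{-2}\}$.

\begin{lem}\label{lem:score}
There are numbers $\eta_M\to0$, depending only on $k$ and $C_0$, such that under (C2)
\[
E(S^4|Z=z)\le C\iota(z)^2,\qquad E\{(\psi-S)^2|Z=z\}\le\eta_M\,\iota(z).
\]
\end{lem}

\begin{proof}
We use two standard facts (Gunning and Rossi, 1965, Chapter II). First, the ring of holomorphic germs at a point $\lambda_0$ is Noetherian. The second is Cartan's division theorem with bounds. Let $F_1,\ldots,F_N$ be holomorphic on a neighborhood $V$ of $\lambda_0$. Then there are a smaller neighborhood $V'$ and a constant $C$ such that every bounded holomorphic $F$ on $V$, whose germ lies in the ideal of the $F_i$, can be written on $V'$ as $\sum H_iF_i$ with $|H_i|\le C\sup_V|F|$.

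Write $\partial_zf=D_\lambda(y)$, where $\lambda=(\theta,\theta')$. This is linear in $\theta'$, so we may assume $\|\theta'\|=1$. We may also assume $D_\lambda\not\equiv0$. By compactness it suffices to treat $\lambda$ near a point $\lambda_0$, whose mixture density we call $f_0$.

The function $D_\lambda(y)$ is a sum of quadratics times normal densities, and $f_0$ dominates a multiple of each of its components. So for complex $\lambda$ near $\lambda_0$ and $y$ in the strip $|{\rm Im}\,y|<1$, it is holomorphic and bounded by $Cf_0({\rm Re}\,y)^{0.9}$. The germs of $\lambda\mapsto D_\lambda(y)$, with $y$ in the strip, generate an ideal. Finitely many of them, at $y_1,\ldots,y_N$, already generate it. By the division theorem, for $\lambda$ near $\lambda_0$,
\[
|D_\lambda(y)|\le Cf_0({\rm Re}\,y)^{0.9}\max_i|D_\lambda(y_i)|\quad\text{on the strip}.
\]
The functions $D_\lambda/\max_i|D_\lambda(y_i)|$ therefore form a normal family, and no limit of them vanishes identically. For real $\lambda$ their squares thus have integral at least $c$ over $[-1,1]$. This gives $\max_i|D_\lambda(y_i)|\le C\sqrt\iota$.

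For real $\lambda$ near $\lambda_0$ we have $f\ge cf_0^{1.1}$. Hence $S^4f=D_\lambda^4/f^3\le C\iota^2f_0^{0.3}$, which proves the first claim.

By Cauchy's estimate, $S/\sqrt\iota$ is uniformly Lipschitz in $y$ on each bounded interval. The slices that meet such an interval have lengths tending to zero. The fourth moment bound controls the tails. So the mean of $S$ given the slice, which is $g_\nu'/g_\nu$, differs from $S$ by $o(\sqrt\iota)$ in $L^2$, uniformly. Finally, $\psi$ differs from $g'_\nu/g_\nu$ only on slices of total probability at most $1/M$, and it is smaller there in absolute value. These slices contribute at most $C\iota M^{-1/2}$.
\end{proof}

The lemma gives
\begin{equation}\label{info}
\sum_\nu\frac{g_\nu'(z)^2}{\max\{g_\nu(z),M^{-2}\}}=E(\psi S|Z=z)=\iota(z)\{1+O(\eta_M^{1/2})\}.
\end{equation}
Also $\sum_\nu|g_\nu'|\le\sqrt\iota$ and $\sum_\nu|g_\nu^{(s)}|\le C_0\sqrt qh^{1-s}$. We apply Landau's inequality $\|F''\|_\infty\le C(h^{-1}\|F'\|_\infty+h^{s-2}\|F^{(s)}\|_\infty)$ on $[-2,2]$ to signed sums of the $g_\nu$. Together with (\ref{info}) this yields
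\begin{equation}\label{g}
\|g'\|\le C\sqrt q,\qquad \|g''\|\le C\sqrt q/h,\qquad \int_{\cZ}\|g'\|^2\ge cq/M^2.
\end{equation}

\subsection{The Initial Search}

\begin{lem}\label{lem:search}
$P\{d(a_0,\alpha)>\sqrt\rho\,b\}\lesssim\rho$.
\end{lem}

\begin{proof}
Put $b_1=\rho b$ and $\Lambda=\log(1/b_1)$. The net has at most $e^{C\Lambda}$ points. For a net point $a$, let $\Pi$ be the $n_0\times n_0$ matrix that averages within cells. It is a projection of rank at most $C/b_1$. Write $V_i=U_i-EU=\mu_i+\varepsilon_i$, where $\|\mu_i\|\le C\sqrt q$. Let $D(a)^2=\|(I-\Pi)\mu\|^2$ be the within-cell sum of squares of the $g(Z_i)$. Below, ``const'' denotes terms that do not depend on $a$.

\emph{The noise.} Except with probability $1/(n_0b_1)\lesssim\rho$, we have $\|\bar V\|\le\sqrt{b_1}$. Then
\[
G(a)={\rm const}+\sum_{i\ne j}\Pi_{ij}V_i^TV_j+O(b_1^{-1/2}).
\]
The sum equals
\[
{\rm const}-D(a)^2-2\langle(I-\Pi)\mu,\varepsilon\rangle-\sum_i\Pi_{ii}(\|\mu_i\|^2+2\mu_i^T\varepsilon_i)+\sum_{i\ne j}\Pi_{ij}\varepsilon_i^T\varepsilon_j.
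\]
Given the predictors, the $\varepsilon_i$ are independent, centered and bounded. We bound the linear terms by Hoeffding's inequality. For the last term we use the Hanson--Wright inequality (Rudelson and Vershynin, 2013) in each coordinate: a quadratic form with matrix $A$ in such variables deviates from its mean by more than $C(\|A\|_F\sqrt t+\|A\|t)$ with probability at most $2e^{-t}$. Hence, with probability at least $1-b_1$, for all net points,
\[
|G(a)-{\rm const}+D(a)^2|\lesssim D(a)\sqrt\Lambda+q/b_1+\sqrt{\Lambda/b_1}.
\]
By (\ref{tune}), the last two terms and $\Lambda$ are $O(nqb_1^2)$. The net point nearest to $\alpha$ has $D^2\le Cnqb_1^2$. Therefore
\begin{equation}\label{Dup}
D(a_0)^2\lesssim nq\rho^2b^2.
\end{equation}

\emph{The signal.} Let $d(a,\alpha)>\sqrt\rho b$. Write $\alpha=a\cos\varphi+v\sin\varphi$ with a unit vector $v\perp a$, so that $\sin\varphi\ge\sqrt{\rho/2}\,b$. Use the coordinates $(t,y)=(a^Tx,v^Tx)$, and let $B(u)$ be the disc of radius $ur_0$ around the image of $x_0$. The density of $(t,y)$ is at least $c$ on $B(7/4)$.

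Cut each cell into boxes of length $b_1/\sin\varphi\le C\sqrt\rho$ in the $y$ direction. In a box, $Z$ varies by at most $2b_1$. Each box has area at least $n^{-2/3}$. By Chernoff's bound, with probability $1-1/n$, every box inside $B(7/4)$ contains at least $cn_0$ times its area many points, simultaneously for all $a$. These boxes cover $B(3/2)$. Thus
\[
D(a)^2\ge cn_0\Big\{\inf_u\int_{B(3/2)}\|g(Z)-u(t)\|^2\,dt\,dy-Cqb_1^2\Big\}.
\]

For fixed $t$, cut the line into segments along which $Z$ moves by $\delta_0=c\sqrt\rho b$. Here $c$ is small enough that the segments have length at most $r_0/4$. By (\ref{g}), the variance of $g(Z)$ on a segment is at least $c\delta_0^2$ times the average of $\|g'(Z)\|^2-Cq\rho^2$ on it. The segments inside $B(3/2)$ cover $B(5/4)$, and the integral of $\|g'(Z)\|^2$ over $B(5/4)$ is at least $c\int_{\cZ}\|g'\|^2$. Hence $D(a)^2\ge cn_0q\rho b^2/M^2$. For large $M$ this is incompatible with (\ref{Dup}).
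\end{proof}

We now condition on the first block. Replacing $\{\alpha,\theta(z)\}$ by $\{-\alpha,\theta(-z)\}$ if necessary, we may assume $\|a_0-\alpha\|\le\sqrt\rho b$.

\subsection{One Scoring Step}

Fix $a$, and put $\Delta=\alpha-a$ and $\delta=\|\Delta\|$. Fix weights with entries in $[1,M^2]$. Suppose that both blocks have at least $\ell\ge n^{3/4}/(4M)$ observations. Put
\[
\omega_\ell=\ell qb^{5/2},\qquad r_\ell^2=(\ell q)^{-1}+(\ell^2q^2b^3)^{-1}.
\]
Let $\gamma_l=g'(lb)$. With $i$ running over the members of $\cB$ in cell $l$, define
\[
\Sigma_l=\frac1{|\cB|}\sum_iR_iR_i^T,\qquad e_l=\frac1{|\cB|}\sum_iR_i\varepsilon_i^T.
\]
With sums over the retained cells, define
\[
J=\sum_l\gamma_l^TW_l\gamma_l\,\Sigma_l,\qquad T_0=\sum_le_lW_l\gamma_l.
\]

\begin{lem}\label{lem:step}
Let $\delta\le\sqrt\rho b$ and $\omega_\ell\ge1$. There is an event of probability at least $1-1/n$, determined by the predictors, on which the following hold. Probabilities and expectations in (iii) and (iv) are conditional on the predictors.
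\begin{enumerate}
\item[(i)] A discarded cell has probability at most $C(M^{-1/3}+n^{-1/20})b$. A retained cell has probability at least $b/(2M)$.
\item[(ii)] The eigenvalues of $J$ on $a^\perp$ lie between $cq/M^2$ and $CM^2q$.
\item[(iii)] $\|\hat J-J\|\lesssim\sqrt\rho\,q$, except with probability $\tO\{1/(\rho\omega_\ell)\}$.
\item[(iv)] $T=J\Delta+T_0+T_1+\tO\{q(\sqrt\rho\,\delta+b')\}$, where
\[
E\|T_0\|^2\lesssim q/\ell,\qquad E\|T_1\|^2\lesssim\rho q/\ell+1/(\ell^2b^3).
\]
\end{enumerate}
\end{lem}

\begin{proof}
We have $b'\asymp n^{-3/5}$ and $b'/b\le n^{-4/15}\le\sqrt\rho$. Consider the event that, for each block and each fine cell, the block averages of the cell indicator times $1$, $x$ and $xx^T$ are within $n^{-1/20}b'$ of their expectations. Since $\ell b'n^{-1/10}\ge cn^{1/20}/M$, Bernstein's inequality shows that it has probability at least $1-1/n$. On this event, fine cells have sample mass at most $Cb'$, and cells have sample mass at most $Cb$.

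(i) A cell of sample mass $\hat p\ge Cb'$ cannot have more than half of its mass within $c\hat p$ of its mean. Its sum of squares, divided by the block size, therefore lies between $c\hat p^3$ and $\hat pb^2$. The upper bound holds for every $\hat p$. Both claims follow.

(ii) A cell whose interval meets $\cZ$ has probability at least $cb$ by (C1), so it is retained. Each of its fine cells contains a cylinder of fixed radius on which the density is at least $1/C_0$. By the moment bounds, each such fine cell contributes at least $cb'(I-aa^T)$ to $\Sigma_l$. Thus $\Sigma_l\ge cb(I-aa^T)$. By (\ref{g}), the sum of $b\|\gamma_l\|^2$ over these cells is at least $cq/M^2-Cq\rho^2$. This gives the lower bound. The upper bound follows from $\|\Sigma_l\|\le Cb$.

(iii) The least squares slope of $g(a^Tx_i)$ in a cell is a convex combination of difference quotients. It therefore equals $\gamma_l+O(\sqrt q\rho)$. Moreover $\|g(Z_i)-g(a^Tx_i)\|\le C\sqrt q\delta$. In a retained cell this changes the slope by $\tO(\sqrt q\delta/b)$, by the Cauchy--Schwarz inequality. So, with $\zeta_l=d_l-Ed_l$,
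\begin{equation}\label{slope}
Ed_l=\gamma_l+\tO(\sqrt{\rho q}),\qquad E\|\zeta_l\|^2\le M/(\ell b^3),
\end{equation}
and likewise for $d_l'$. All these slopes are conditionally independent, and there are $O(1/b)$ cells. Hence $E\hat J=J+\tO(\sqrt\rho q)$, and
\[
E\|\hat J-E\hat J\|^2\lesssim b\Big(\frac q{\ell b^3}+\frac1{\ell^2b^6}\Big)\lesssim\frac{q^2}{\omega_\ell}.
\]
Chebyshev's inequality gives (iii).

(iv) We have $Z_i-\alpha^T\bar x_i=\Delta^TR_i+O(b')$, and both $Z_i$ and $\alpha^T\bar x_i$ are within $Cb$ of $lb$. By (\ref{g}),
\[
g(Z_i)=g(\alpha^T\bar x_i)+\gamma_l\Delta^TR_i+O\{\sqrt q(\rho\delta+b')\}.
\]
The $R_i$ sum to zero in each fine cell. Therefore
\[
u_l:=\frac1{|\cB|}\sum_iR_ig(Z_i)^T=\Sigma_l\Delta\gamma_l^T+O\{b\sqrt q(\rho\delta+b')\}.
\]
In particular $\|u_l\|\le Cb^2\sqrt{\rho q}$. Now $T=\sum_l(u_l+e_l)W_l(Ed_l+\zeta_l)$. By (\ref{slope}), $\sum_lu_lW_lEd_l=J\Delta+\tO\{q(\sqrt\rho\delta+b')\}$. What remains is $T_0+T_1$, with
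\[
T_1=\sum_le_lW_l(Ed_l-\gamma_l)+\sum_lu_lW_l\zeta_l+\sum_le_lW_l\zeta_l.
\]
The $e_l$ and $\zeta_l$ are independent and centered, and $E\|e_l\|^2\le Cb/\ell$. So the three sums have second moments $\tO(\rho q/\ell)$, $\tO(\rho q/\ell)$ and $\tO\{1/(\ell^2b^3)\}$. In the same way $E\|T_0\|^2\lesssim q/\ell$.
\end{proof}

When (iii) holds, $\hat J$ is invertible on $a^\perp$ and $\|\hat J^+\|\lesssim1/q$. Since $a+(I-aa^T)\Delta=\alpha+O(\delta^2)$,
\begin{equation}\label{newton}
a+\hat J^+T=\alpha+\hat J^+(T_0+T_1)+\tO(\sqrt\rho\,\delta+b').
\end{equation}
Normalizing at most doubles the distance to $\alpha$, and $b'\le r_\ell$. Hence, except with probability $\tO\{1/n+1/(\rho\omega_\ell)\}$,
\begin{equation}\label{contract}
\|a^+-\alpha\|\le\delta/16+X,\qquad EX^2\lesssim r_\ell^2.
\end{equation}

\subsection{Proof of Theorem \ref{thm:rate}}

Let $\omega=nqb^{5/2}$, so that $\rho^{-5/2}\le\omega\le n$. By Lemmas \ref{lem:search} and \ref{lem:step}, outside an event of probability $\tO(\rho)$ we have $\|a_0-\alpha\|\le\sqrt\rho b$ and $\omega\lesssim\hat\omega\lesssim\omega$. Condition on such an outcome of Steps 1 and 2. Then
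\[
n_j\ge n^{3/4}/(4M),\qquad 2^j\omega^{3/4}\lesssim\omega_{n_j},\qquad r_{n_j}\lesssim2^{K-j}r_n.
\]

Apply (\ref{contract}) successively, and let $X_j$ be the variable of the $j$th step, set to zero after a failure. The next iterate stays within $\sqrt\rho b$ of $\alpha$ unless $X_j>\sqrt\rho b/2$. Since $r_\ell^2\le2b^2/\omega_\ell$, this exception has probability $\tO\{1/(\rho\omega_{n_j})\}$. The total probability of a failure is thus
\[
\tO\Big(K/n+\sum_j2^{-j}\rho^{-1}\omega^{-3/4}\Big)=\tO(\rho^{7/8}).
\]
If no failure occurs,
\[
\|a_K-\alpha\|\le16^{-K}b+\sum_{j\le K}16^{j-K}X_j.
\]
The right side has $L^2$ norm $\tO(b/\omega+r_n)=\tO(r_n)$. One more application of (\ref{contract}), conditionally on the weights, gives the same bound for $\hat\alpha$. Chebyshev's inequality completes the proof.\qed

\subsection{Proof of Theorem \ref{thm:eff}}

The assumptions imply (\ref{tune}) and $nqb^3\ge\rho^{-3}$. By the preceding proof, $a=a_K$ satisfies $\delta\le\sqrt\rho b$ with probability tending to one, and $\delta=O_p\{M^C(nq)^{-1/2}\}$. Apply Lemma \ref{lem:step} to Step 4, with $\ell=n_0$. In (\ref{newton}), the term with $T_1$ and the remainder are $o_p\{(nq)^{-1/2}\}$. The step $\hat J^+T$ is orthogonal to $a$, so normalization changes the result by $O_p\{M^C/(nq)\}$. Thus
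\begin{equation}\label{lin}
\hat\alpha-\alpha=\hat J^+T_0+o_p\{(nq)^{-1/2}\},\qquad\hat J=J+o_p(q).
\end{equation}
Write $P_\cB$ for the average over $\cB$. It remains to identify the weights and the residuals.

\emph{The weights.} With probability tending to one, each cell of probability at least $b/(2M)$ contains at least $n^{0.6}$ points of the block used for $\hat g_l$. By Hoeffding's inequality, each coordinate of $\hat g_l-g(Z)$ is then at most $Cb+n^{-1/4}\le C\rho$ in absolute value, for all $x$ in all retained cells. So, in these cells,
\[
U^TW_l\gamma_l=\psi(Y,Z)+\tO(\rho\sqrt q).
\]
By Lemma \ref{lem:score} and (\ref{info}), uniformly over the same $x$,
\begin{equation}\label{wts}
E\{(U^TW_l\gamma_l-S)^2|x\}=o(q),\qquad\gamma_l^TW_l\gamma_l=\iota(Z)+o(q).
\end{equation}
By Lemma \ref{lem:step}(i), the discarded cells have total mass $o_p(1)$.

\emph{The residuals.} We show that
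\begin{equation}\label{res}
P_\cB\|R-\xi\|^2\overset{p}{\to}0.
\end{equation}
Along a subsequence we may assume that $\alpha$ and $a$ converge to some $\alpha_\infty$. Given $\eta>0$, choose a bounded Lipschitz function $e$ with $E\|E(x|\alpha_\infty^Tx)-e(\alpha_\infty^Tx)\|\le\eta$.

Let $a'\to\alpha_\infty$, and take rotations $O\to I$ with $O\alpha_\infty=a'$. The law of $O^Tx$ tends to that of $x$ in total variation, because $x$ has a density. Also $O^Tx-x\to0$ uniformly. So, uniformly over measurable $u$ with $\|u\|\le1$,
\[
E[\{x-e(a'^Tx)\}^Tu(a'^Tx)]=E[\{x-e(\alpha_\infty^Tx)\}^Tu(\alpha_\infty^Tx)]+o(1)\le\eta+o(1).
\]
Hence $E\|E(x|a'^Tx)-e(a'^Tx)\|\le\eta+o(1)$. Apply this with $a'=\alpha$ and with $a'=a$, and in the second case average over fine cells. Since $\eta$ is arbitrary, the population mean of $x$ in its fine cell differs from $E(x|Z)$ by $o(1)$ in $L^1$. By boundedness the same holds in $L^2$. Replacing population means by sample means adds a mean squared error $O\{1/(nb')\}=o(1)$. Finally $a^T\xi=O(\delta)$. This proves (\ref{res}).

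\emph{Conclusion.} We have $\iota\le C_0q$, and $R$ and $\xi$ are bounded. So (\ref{wts}), (\ref{res}) and the law of large numbers give $J=Q+o_p(q)$. The nonzero eigenvalues of $Q$ are of order $q$, and $\hat J$ has rank at most $p-1$. Therefore $q(\hat J^+-Q^+)\to0$ in probability.

Given the predictors and the other blocks, $T_0-P_\cB(\xi S)$ is an average of independent centered terms. By (\ref{wts}) and (\ref{res}), its conditional variance is $o_p(q/n)$. Since $|\cB|/n\to1$, (\ref{lin}) gives the stated expansion. Lemma \ref{lem:score} gives $E\|\xi S\|^4\le Cq^2$, and (\ref{limit}) follows from Lyapunov's theorem.

If $nqh^3\to\infty$, take $b=\rho h$ and let $M\to\infty$ so slowly that $\rho^6nqh^3\ge1$.\qed

\subsection{Proof of Theorem \ref{thm:minimax}}

\emph{Upper bound.} Choose a constant $M$ so large that $CM^C\rho^{7/8}\le1/8$, and let $b=\rho h$. Since $q\le h^2$ and $h\le1$, we have $nh^3\ge\sqrt\Omega$. So (\ref{tune}) holds when $\Omega$ is large enough. Apply Theorem \ref{thm:rate} with $t=3$.

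\emph{The prior.} Let $u$ be a smooth function that is positive on $(0,1)$ and zero elsewhere. Put $w=r_0h/2$ and $\tau=\sqrt q\,w$. For signs $\epsilon_j$, let
\[
Y|_x\sim N\{m_\epsilon(\alpha^Tx),1\},\qquad m_\epsilon(z)=\tau\sum_j\epsilon_ju(z/w-j).
\]
Then $\iota=m_\epsilon'^2$, and $|m_\epsilon^{(i)}|\le C\sqrt qh^{1-i}$ for $i\le s$. The interval $\cZ$ contains full bumps of total length at least $r_0$. By the chain rule, these models lie in $\cP(q,h)$ for every $\alpha$ and $\epsilon$, if $C_0$ is large enough. Let $P_\alpha$ be the law of the sample when the signs are independent and uniform.

\emph{Lower bound in part 1.} Move $\alpha$ along a great circle with unit tangent $v$. Let $u_j\in\mathbb R^n$ have entries $u(Z_i/w-j)$, and let $\dot u_j$ be its derivative along the circle. The entries of $\dot u_j$ are $u'(Z_i/w-j)v^Tx_i/w$. Write $\mathbf Y$ for the vector of responses, and put $\beta_j=\tau^2\|u_j\|^2$ and $A_j=\tau u_j^T\mathbf Y$. The $u_j$ have disjoint supports, so the likelihood ratio of $P_\alpha$ to pure noise is $\prod_je^{-\beta_j/2}\cosh A_j$.

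Decompose $\dot u_j=\kappa_ju_j+\dot u_j^\perp$ orthogonally. The score is the sum over $j$ of
\[
\kappa_j(A_j\tanh A_j-\beta_j)+\tau(\dot u_j^\perp)^T\mathbf Y\,\tanh A_j.
\]
Given the predictors these terms are independent. Moreover $A_j\sim N(\pm\beta_j,\beta_j)$, and $(\dot u_j^\perp)^T\mathbf Y$ is a centered normal variable independent of $A_j$. The function $A\tanh A$ is even, and its derivative is at most $2|\tanh A|$ in absolute value. By the Gaussian Poincar\'e inequality, the Fisher information of $P_\alpha$ along the circle satisfies
\begin{equation}\label{fisher}
\mathcal I\le E\sum_j\tau^2\big(4\|\kappa_ju_j\|^2+\|\dot u_j^\perp\|^2\big)\,t(\beta_j),
\end{equation}
where $t(\beta)=E\tanh^2N(\beta,\beta)\le2\min(1,\beta)$.

Let $N_j$ count the observations in bump $j$. Then $\tau^2\|\dot u_j\|^2\le CqN_j$ and $\beta_j\le Cqh^2N_j$. Since $nh\ge1$, we have $E\sum_jN_j^2\le Cn^2h$. Hence $\mathcal I\le C\min(nq,n^2q^2h^3)$.

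The Hellinger distance $H=\|\sqrt{dP_\alpha}-\sqrt{dP_a}\|_2$ is at most half the angle between $\alpha$ and $a$ times $\sup\sqrt{\mathcal I}$. If the squared angle is a small multiple of (\ref{rate}), the total variation distance is therefore at most $1/4$. Any estimate then errs by at least $d(a,\alpha)/2$ with probability at least $3/8$ under one of the two mixtures.

\emph{Part 2.} Let $\alpha$ be uniform on a fixed spherical cap. Let $\chi^2$ be the chi-square divergence of the resulting mixture of the $P_\alpha$ from pure noise. With an independent copy $(a,\epsilon')$ of $(\alpha,\epsilon)$,
\[
1+\chi^2=E\big[E_x\exp\{m_\epsilon(\alpha^Tx)m_{\epsilon'}(a^Tx)\}\big]^n\le e^{Cn\tau^4}E\exp(\epsilon^T\Gamma\epsilon'),
\]
where $\Gamma_{jl}=n\tau^2E_x\{u(\alpha^Tx/w-j)u(a^Tx/w-l)\}\ge0$.

Put $\beta=nqh^3$. Then $\beta^2=\Omega h\log(e/h)\le\Omega$, and $n\tau^4\le C\beta$ because $q\le1$. The density of $x$ is bounded. So $\Gamma$ has $O(1/h)$ nonzero rows, its row and column sums are at most $C\beta$, and its entries are at most $C\beta\min\{1,h/d(a,\alpha)\}$. Thus
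\[
\|\Gamma\|\le C\sqrt\Omega,\qquad\|\Gamma\|_F^2\le C\Omega\log(e/h)\min\{1,h/d(a,\alpha)\}.
\]
For small $\Omega$, comparison of the signs with normal variables gives
\[
E_{\epsilon,\epsilon'}\exp(\epsilon^T\Gamma\epsilon')\le\det(I-\Gamma^T\Gamma)^{-1/2}\le\exp\|\Gamma\|_F^2.
\]
The event $d(a,\alpha)\le\sqrt h$ has probability at most $C\sqrt h$. Off this event, $\|\Gamma\|_F^2\le C\Omega$. Therefore
\[
1+\chi^2\le e^{C\sqrt\Omega}\big[e^{C\Omega}+C\sqrt h\{(e/h)^{C\Omega}-1\}\big].
\]
The right side tends to $1$ as $\Omega\to0$, uniformly in $h$. Apply this to two caps that are a fixed distance apart in $d$. For $\Omega\le c$, the two mixtures are within $1/4$ in total variation, and the claim follows as in part 1.\qed

\subsection{Proof of Theorem \ref{thm:nec}}

Sufficiency is Theorem \ref{thm:eff}. For necessity, pass to a subsequence on which $nqh^3$ is bounded, and use the same prior. By symmetry $Q=Q_0(I-\alpha\alpha^T)$. Here $Q_0\asymp q$ does not depend on $\alpha$ or $\epsilon$, and $nQ_0=E\sum_j\tau^2\|\dot u_j\|^2$.

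Since $E(v^Tx|Z)=0$, we have $E\{(\dot u_j^Tu_j)^2|Z_1,\ldots,Z_n\}\le C\|u_j\|^2/w^2$. So the terms with $\kappa_j$ contribute $O(q/h)$ to (\ref{fisher}). This is $o(nq)$, because $nh^2\ge nq\to\infty$. With probability tending to one, all $N_j\le Cnh$. Then the $\beta_j$ are bounded, and the $t(\beta_j)$ are bounded away from one. Hence, for some $\eta>0$ and all large $n$,
\[
\mathcal I\le(1-\eta)nQ_0\quad\text{at every }\alpha.
\]

Suppose that an estimate $\tilde\alpha$ satisfies (\ref{limit}) along every sequence. The convergence is then uniform in $\epsilon$, so it also holds under the mixtures. Fix $\alpha$, a unit tangent $v$ and $t>0$. Let $a$ be at angle $t/\sqrt{nQ_0}$ from $\alpha$ in the direction $v$. The statistic $\sqrt{nQ_0}\,v^T\tilde\alpha$, with the sign of $\tilde\alpha$ aligned to $\alpha$, tends to $N(0,1)$ under $P_\alpha$ and to $N(t,1)$ under $P_a$. The Hellinger distance does not increase under taking a statistic, and it is lower semicontinuous under weak convergence. Therefore
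\[
2(1-e^{-t^2/8})\le\liminf H^2(P_\alpha,P_a)\le(1-\eta)t^2/4.
\]
This is false for small $t$.\qed

\end{document}
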